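# A NOTE ON THE STRENGTH OF LIFTING FOR THE KNAPSACK PROBLEM WITH SPECIAL ORDERED SETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The zero-one knapsack polytope with positive weights and special ordered sets is compared with the relaxation given by the facets lifted from subproblems that keep at most $r$ variables of each set. This relaxation is shown to be exact up to a factor $1+(\frac12+o(1))\frac{\ln r}{r}$, whatever the number and the sizes of the sets. The same bound holds if only monotone lifting is used and the knapsack constraint is retained, and in that case the constant $\frac12$ is best possible. With unrestricted lifting the worst-case factor is at least $1+\frac1{4r+2}$, already for three sets.

**Key words:** knapsack problem, special ordered sets, GUB, facets, lifting, worst-case analysis.

## INTRODUCTION

We study the constraint system

$$
\text{(C)}\qquad \sum_{j\in N}a_jz_j\le 1,\qquad \sum_{j\in K_i}z_j\le 1\quad(i=1,\dots,k),\qquad z\in\{0,1\}^N,
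$$

where the special ordered sets $K_1,\dots,K_k$ partition $N=\{1,\dots,n\}$ and $0<a_1\le\dots\le a_n\le1$. Up to scaling, this is the form to which Johnson and Padberg [5] reduce coefficients of arbitrary sign. Let $P$ be the convex hull of (C) and $Q$ its linear programming relaxation.

Johnson and Padberg had conjectured that every facet of $P$ is lifted from an ordinary knapsack problem, in which all sets are singletons. They refuted this by an example in five variables. We ask how much of $P$ the lifted facets miss, and how many variables per set must be kept in order to miss almost nothing.

For $T\subseteq N$ let $P_T\subseteq\mathbb R^T$ be the polytope obtained from $P$ by fixing the variables outside $T$ at zero. Say that $T$ has *order* $r$ if $|T\cap K_i|\le r$ for all $i$. A *seed of order $r$* is an inequality $\pi z\le1$ that defines a facet of $P_T$ for such a $T$. A *lifting* of the seed is a valid inequality $\hat\pi z\le 1$ for $P$ with $\hat\pi_j=\pi_j$ for $j\in T$.

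The simplest lifting is the *monotone* one. It gives $j\in K_i$ the coefficient of the last index $\ell\le j$ in $T\cap K_i$, and zero if there is none. Define

$$
L_r=\{x\ge0 : x \text{ satisfies all facet-defining liftings of all seeds of order } r\},
$$

$$
M_r=\{x\ge0 : x \text{ satisfies the monotone liftings of all seeds of order } r\}.
$$

In this notation the conjecture reads $L_1=P$. Following Goemans [2], we measure a relaxation $R$ by $\operatorname{gap}(R)$, the least $\rho$ with $R\subseteq\rho P$. This is the largest value of $cx$ with $x\in R$, $c\ge0$ and $cz\le1$ valid for $P$. We prove the following.

**(A)** Every system (C) satisfies $\operatorname{gap}(L_1)\le12$ and, for $r\to\infty$ and uniformly over all systems,

$$
\operatorname{gap}(L_r),\ \operatorname{gap}(M_r\cap Q)\ \le\ 1+\frac{\ln r}{2r}+O\Big(\frac{\sqrt{\ln r}}{r}\Big).
$$

**(B)** The supremum of $\operatorname{gap}(M_r\cap Q)$ over all systems is $1+(\frac12+o(1))\frac{\ln r}{r}$. The supremum of $\operatorname{gap}(M_r)$ is infinite for every $r$.

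**(C$'$)** For every $r$ some system with three sets has $\operatorname{gap}(L_r\cap Q)\ge1+\frac1{4r+2}$. For fixed $k\ge3$, the supremum of $\operatorname{gap}(L_r)$ over systems with at most $k$ sets is $1+\Theta(1/r)$.

Thus the conjecture fails at every fixed order, but its error tends to zero at a rate independent of the system. The coefficients of a facet $\hat\pi z\le1$ are nondecreasing along each set [5, Proposition 2.3], so every lifted facet dominates the monotone lifting of its seed. Hence the bound in (A) is already reached by adding to $Q$ one arbitrarily chosen lifted facet per seed.

Work on $P$ since [5] has dealt mainly with constructing and lifting cover inequalities; see Wolsey [10], Nemhauser and Vance [7], and Gu, Nemhauser and Savelsbergh [3]. Shim, Chopra and Cao [8] give a worst-case analysis of facets of the master knapsack polytope.

The closest earlier result that we know is due to Faenza and Sanità [1]. By rounding coefficients geometrically they approximate down-monotone zero-one polytopes within relative error $\varepsilon$, using $O(\varepsilon^{-1}\log(n/\varepsilon))$ distinct coefficient values. Through Proposition 1.1 below this gives an order $r$ that grows with $n$. The second half of (B) shows that rounding alone cannot remove this dependence. We combine their kind of rounding with the split into small and large profits of Ibarra and Kim [4] and Lawler [6], and with a Lagrangian form of the greedy solution of the linear program in [5].

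## 1. UPPER BOUNDS

A *selection* is a zero-one vector with at most one 1 in each set. It is *feasible* if $az\le1$. The convex hull of all selections is the product of simplices defined by $z\ge0$ and the special ordered set constraints.

Each $P_T$ with $T\neq\emptyset$ is full-dimensional and down-monotone. Apart from nonnegativity, its facets therefore have the form $\pi z\le1$ with $\pi\ge0$. By linear programming duality,

(1.1) if $cz\le1$ is valid for $P_T$, then $c$ is bounded above by a convex combination of these vectors $\pi$.

For $j\in K_i$ let $j^T$ be the last index $\ell\le j$ in $T\cap K_i$. Let $\sigma_T$ be the linear map that sends the unit vector $e_j$ to $e_{j^T}$, or to $0$ if $j^T$ does not exist. It maps $P$ into $P_T$ and fixes $\mathbb R^T$. The monotone lifting of a seed is $\pi\sigma_Tz\le1$, so it is valid, and

$$
M_r=\{x\ge0:\ \sigma_Tx\in P_T\text{ for all $T$ of order } r\}.\tag{1.2}
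$$

**Proposition 1.1:** (a) Every $x\in L_r$ satisfies every lifting of every seed of order $r$. In particular $P\subseteq L_r\subseteq M_r$.

(b) Let $g\ge0$ take at most $r$ distinct positive values on each set. If $gz\le g_0$ is valid for $P$, then it is valid for $M_r$. In particular $M_r$ satisfies the special ordered set constraints.

**Proof:** (a) Let $\hat\pi$ be a lifting of the seed $\pi$ on $T$. By (1.1), $\hat\pi\le\sum_f\lambda_f\varphi^f$, where the $\varphi^fz\le1$ are facets of $P$, $\lambda_f>0$ and $\sum_f\lambda_f=1$. A point of $P_T$ with $\pi z=1$ then satisfies $\varphi^fz=1$ for every $f$. These points span $\mathbb R^T$, so every $\varphi^f$ agrees with $\pi$ on $T$. Hence $\varphi^fx\le1$ for all $f$, and $\hat\pi x\le1$.

(b) Let $T$ consist of the $j$ for which $g_j$ is positive and exceeds $g_\ell$ for all earlier $\ell$ of the same set. Then $T$ has order $r$, and $g_{j^T}\ge g_j$ whenever $g_j>0$. By (1.2), $gx\le g\sigma_Tx\le g_0$ for $x\in M_r$. ∎

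The next proposition tells us what multiple of the knapsack constraint can be subtracted from a valid inequality at little cost.

**Proposition 1.2:** Let $c,h\ge0$, and let $cz\le1$ and $hz\le1$ be valid for $P$. Let $S\subseteq N$ satisfy $h_j\le h_\ell$ for all $j\in S$, $\ell\notin S$. Then there are a number $\mu\ge0$ and a selection $t$ supported in $S$ such that

(i) $t$ maximizes $(c-\mu a)z$ over all selections supported in $S$;

(ii) $ht\le1$;

(iii) $(c-\mu a)z\le1-\mu+\omega$ is valid for $P$, where $\omega=\max\{\mu a_j: j\in S,\ \mu a_j\le c_j\}$.

(Here and below an empty maximum is zero.)

**Proof:** Call a selection *$\lambda$-best* if it maximizes $(c-\lambda a)z$ among the selections supported in $S$, feasible or not. Such a selection makes a best choice, possibly the empty one, in each set separately. If some $0$-best selection satisfies (ii), take $\mu=0$.

Otherwise let $\mu$ be the largest $\lambda\ge0$ for which some $\lambda$-best selection $t^+$ has $ht^+>1$. It exists because each selection is best on a closed set of values of $\lambda$, and only $0$ is best for large $\lambda$. Some selection $t$ is $\lambda$-best along a sequence decreasing strictly to $\mu$. This $t$ satisfies (i) and (ii).

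Now let $z$ be a feasible selection. Go one at a time through the sets in which $z$ uses no variable outside $S$, and replace the choice of $z$ by that of $t^+$. No step decreases the value of $c-\mu a$. By the assumption on $S$, the final selection has $h$-value at least $ht^+>1$, so it is infeasible.

Let $z'$ be the selection just before the first infeasible one. The next step brings in a variable $j$ of $t^+$, so $az'>1-a_j$ and $\mu a_j\le c_j$. Therefore

$$
(c-\mu a)z\le cz'-\mu az'\le1-\mu+\mu a_j\le1-\mu+\omega .\qquad ∎
$$

We use two kinds of grids, depending on positive integers $p$ and $q$. *Rounding* a number means replacing it by the largest grid point not above it, or by zero if there is none. Adding grid points never lowers the rounded value.

The uniform grid $U(u)$ consists of $u/p,2u/p,\dots,u$, and is empty for $u=0$. Rounding $v\in[0,u]$ to it loses at most $u/p$.

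For $0<\alpha<\beta$ put $\gamma=\ln(\beta/\alpha)/q$ and let $\xi$ be uniform on $[0,1)$. The random grid $G(\alpha,\beta)$ consists of the $q+1$ points $\beta e^{-\gamma(\xi+\ell)}$, $\ell=0,\dots,q$. Each $v\in[\alpha,\beta]$ is rounded to $\tilde v=ve^{-\gamma\xi'}$, where $\xi'$ is again uniform on $[0,1)$. Hence

$$
\mathbb E\,\tilde v\ \ge\ \Big(1-\frac{\ln(\beta/\alpha)}{2q}\Big)v .\tag{1.3}
$$

For $r\ge1000$ we fix

$$
p=\big\lceil r/\sqrt{\ln r}\,\big\rceil,\qquad q=r-2p-1,\qquad \theta=1-\frac{\ln r}{2q}.\tag{1.4}
$$

Then $q\ge r/5$ and $0<\theta\le1-2/r$.

**Proposition 1.3:** Let $r\ge1000$, $c\ge0$, and let $cz\le1$ be valid for $P$. There is a $\mu\in[0,1+1/r]$ such that

$$
cx\ \le\ \mu\,ax+\frac{1-\mu+3/p}{\theta}\qquad\text{for all }x\in M_r .
$$

**Proof:** Apply Proposition 1.2 with $h=c$ and $S=\{j:c_j\le1/r\}$. Then $\omega\le1/r$. Put $g_j=\max\{0,c_j-\mu a_j\}$. Since $P$ is down-monotone, (iii) gives

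$$
gz\le1-\mu+1/r\qquad\text{for all }z\in P,
$$

and $z=0$ shows $\mu\le1+1/r$.

Let $\nu_i=\max\{g_j:j\in S\cap K_i\}$. By (i) and (ii),

$$
\sum_i\nu_i=(c-\mu a)t\le ct\le1 .
$$

The inequality $\sum_{j\notin S}z_j\le r$ follows from $cz\le1$. By Proposition 1.1(b) it holds on $M_r$.

On $K_i$, round $g$ to the grid $U(\nu_i)\cup U(1/r)\cup G(1/r,1)$, which has at most $r$ points, and call the result $\tilde g$. There are three cases.

- If $j\in S\cap K_i$, then $\tilde g_j\ge g_j-\nu_i/p$.
- If $j\notin S$ and $g_j\le1/r$, then $\tilde g_j\ge g_j-1/(rp)$.
- Otherwise $1/r<g_j\le c_j\le1$, and $\mathbb E\tilde g_j\ge\theta g_j$ by (1.3).

Weighted by $x\in M_r$, the losses in each of the first two cases sum to at most $1/p$. Since $\tilde g\le g$, Proposition 1.1(b) applies to every outcome, and

$$
\theta\,gx-2/p\ \le\ \mathbb E\,\tilde gx\ \le\ 1-\mu+1/r .
$$

Together with $c\le\mu a+g$ and $1/r\le 1/p$ this gives the claim. ∎

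This settles the upper bound for $M_r\cap Q$. The knapsack constraint is not part of the definition of $L_r$, so we must show that lifted facets nearly imply it. For this we lift the heavy variables by a superadditive function, in the manner of Wolsey [9].

**Proposition 1.4:** Every $x\in L_1$ satisfies $ax\le6$. For $r\ge1000$, every $x\in L_r$ satisfies $ax\le(1+3/p)/\theta$.

**Proof:** Suppose first that the largest weights $u_i$ of the sets sum to less than 2. Then $ax\le2$. For $r\ge1000$, rounding $a$ on $K_i$ to $U(u_i)$ and using Proposition 1.1 gives $ax\le1+2/p$.

Otherwise let $S=\{1,\dots,s\}$ be the shortest initial segment of $N$ for which the numbers $u_i=\max\{a_j:j\in S\cap K_i\}$ have a sum $W\ge2$. Put $\tau=a_s$, so that $W\le2+\tau\le3$.

Let $T$ have order $r$, and suppose that $S\cap T$ supports a selection $b$ of weight $W$. Let $H\subseteq N\setminus(S\cup T)$, and write $\bar x$ for $x$ with its components in $H$ set to zero. We claim that, for any $r\ge1$,

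$$
a\sigma_T\bar x+\frac1{1+\tau}\sum_{j\in H}(a_j-\tau)x_j\le1\qquad\text{for all }x\in L_r.\tag{1.5}
$$

Let $\pi z\le1$ be a facet of $P_T$. Apply Proposition 1.2 to the system restricted to $T$, with $c=\pi$, $h=a$ and the subset $S\cap T$. We obtain $\mu=\mu(\pi)$ and a feasible $t$, with

$$
(\pi-\mu a)z\le1-\mu+\mu\tau\qquad\text{for all }z\in P_T.\tag{1.6}
$$

By (i) and (1.6), $\pi b-\mu W\le(\pi-\mu a)t\le1-\mu+\mu\tau$. Hence

$$
\mu(\pi)\ge\frac{\pi b-1}{W-1+\tau}.\tag{1.7}
$$

Next we show that

$$
\pi\sigma_T\bar z+\mu(\pi)\sum_{j\in H}(a_j-\tau)z_j\le1\tag{1.8}
$$

is a lifting of $\pi$. It agrees with $\pi$ on $T$, and it holds for feasible selections that avoid $H$. Suppose a feasible selection $z$ has weight $A>0$ in $H$. Then $\sigma_T\bar z\in P_T$ has weight at most $1-A$, so (1.6) gives $\pi\sigma_T\bar z\le1-\mu(A-\tau)$. The sum in (1.8) is at most $A-\tau$, and (1.8) follows. By Proposition 1.1(a) it holds on $L_r$.

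By (1.1), the restriction of $a$ to $T$ is bounded above by a convex combination $\sum_f\lambda_f\pi^f$ of facet vectors of $P_T$. Thus $\sum_f\lambda_f\pi^fb\ge W$, and (1.7) yields

$$
\sum_f\lambda_f\,\mu(\pi^f)\ge\frac{W-1}{W-1+\tau}\ge\frac1{1+\tau}.
$$

The same combination of the inequalities (1.8) now implies (1.5).

For $r=1$, let $T$ consist of the last index of each nonempty $S\cap K_i$, and let $H=N\setminus S$. Then (1.5) gives $\sum_{j\in H}(a_j-\tau)x_j\le2$. Proposition 1.1 gives $\tau\sum_{j\in H}x_j\le1$ and $\sum_{j\in S}a_jx_j\le W\le3$. Adding, $ax\le6$.

For $r\ge1000$, let $H=\{j:a_j>r\tau\}$. For each $i$ and each point $v$ of $U(u_i)\cup G(\tau,r\tau)$, put into $T$ the first $j\in K_i\setminus H$ with $a_j\ge v$, if there is one. Then $T$ has order $r$, and the points $v=u_i$ supply the selection $b$. For $j\notin H$, the coefficient of $x_j$ in (1.5) is at least the rounded value of $a_j$. Again there are three cases.

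- If $j\in S\cap K_i$, the coefficient is at least $a_j-u_i/p$.
- If $j\notin S\cup H$, then $\tau\le a_j\le r\tau$, and the expected coefficient is at least $\theta a_j$.
- If $j\in H$, then $\tau<a_j/r\le1/r$, and the coefficient is at least $a_j\frac{1-1/r}{1+1/r}\ge\theta a_j$.

Taking expectations in (1.5) gives $\theta\,ax-W/p\le1$. ∎

We can now prove (A).

**Proposition 1.5:** Every system (C) has $\operatorname{gap}(L_1)\le12$. For $r\ge1000$, with $p$ and $\theta$ as in (1.4),

$$
\operatorname{gap}(M_r\cap Q)\le\frac{1+3/p}{\theta},\qquad \operatorname{gap}(L_r)\le\frac{1+7/p}{\theta}.
$$

Both bounds are $1+\frac{\ln r}{2r}+O(\sqrt{\ln r}/r)$.

**Proof:** Let $c\ge0$ and let $cz\le1$ be valid for $P$. The bound for $M_r\cap Q$ follows from Proposition 1.3 and $ax\le1\le1/\theta$. For $x\in L_r$, Propositions 1.3 and 1.4 give

$$
\theta\,cx\le\mu(1+3/p)+1-\mu+3/p\le1+7/p .
$$

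The asymptotic form follows from $1/p\le\sqrt{\ln r}/r$ and $q=r(1-O(1/\sqrt{\ln r}))$.

For $x\in L_1$, apply Proposition 1.2 with $h=a$ and $S=N$. Then $t$ is feasible and $\omega\le1$, and (iii) at $z=0$ gives $\mu\le2$. Since $x$ is a convex combination of selections,

$$
cx\le\mu\,ax+(c-\mu a)t\le6\mu+2-\mu\le12 .\qquad ∎
$$

For a bounded number of sets the factor $\ln r$ is not needed.

**Proposition 1.6:** For fixed $k\ge2$, every system with at most $k$ sets has $\operatorname{gap}(L_r)\le\operatorname{gap}(M_r)\le1+O(1/r)$ as $r\to\infty$, with a constant depending only on $k$.

**Proof:** In place of (1.4) take $p=q=\lfloor(r-1)/2\rfloor$. Given $c\ge0$ with $cz\le1$ valid, round $c$ to $U(1/k)\cup G(1/k,1)$. Proposition 1.1(b) and (1.3) give $\big(1-\frac{\ln k}{2q}\big)cx-\frac1p\le1$ for $x\in M_r$. ∎

## 2. LOWER BOUNDS

We need one consequence of the familiar fact that a basic solution of the linear program is fractional in at most one set.

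**Proposition 2.1:** Let $y\ge0$ satisfy the special ordered set constraints and be supported on variables of weight at most $\beta$. Then $y$ is the mean of a random selection $Z$ that always satisfies $|aZ-ay|\le\beta$.

**Proof:** Intersect the product of simplices on the support of $y$ with the hyperplane $az=ay$. Then $y$ is a convex combination of vertices of this section. Each such vertex is a selection or lies on an edge of the product. The two ends of an edge are selections that differ in one set, so their weights differ by at most $\beta$, and $ay$ lies between them. ∎

**Proposition 2.2:** For all sufficiently large $r$ there is a system with at most $2r$ sets for which

$$
\operatorname{gap}(M_r\cap Q)\ge1+\Big(\frac12-o(1)\Big)\frac{\ln r}{r}.
$$

**Proof:** Write $\Lambda=\ln r$ and put

$$
\alpha=\frac{\Lambda^2}{r},\qquad\beta=\Lambda^{-4},\qquad\gamma=\frac{\ln(\beta/\alpha)}{r}=(1-o(1))\frac\Lambda r,\qquad m=\lceil r\beta\rceil .
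$$

The system has

- $r$ *graded* sets, each with the $r^2$ weights $\alpha e^{\gamma\ell/r}$, $\ell=0,\dots,r^2-1$, all lying in $[\alpha,\beta]$;
- $2m$ *adjusting* sets, each with the two weights $\alpha$ and $\alpha+1/r$;
- one singleton $\{n\}$ of weight $1-\alpha/2$.

Define the increasing concave function $F(v)=(1-e^{-\gamma v/r})/(1-e^{-\gamma/r})$. For integers $v\ge0$ it equals $\sum_{\ell=0}^{v-1}e^{-\gamma\ell/r}$. Put

$$
\kappa=\frac{F(r)}r=1-\Big(\frac12+o(1)\Big)\gamma,\qquad w=1-2m\alpha-\frac{m+1}r=1-o(1).
$$

Define $y$ by $a_jy_j=w/(\kappa r^3)$ on the graded sets, $y_j=\frac12$ on the adjusting sets, and $y_n=0$. The sum of $y$ over a graded set is at most $w/(\kappa\Lambda^2)<1$. Moreover $ay=w/\kappa+2m\alpha+m/r=1+\Delta$, where

$$
\Delta=w\Big(\frac1\kappa-1\Big)-\frac1r=\Big(\frac12+o(1)\Big)\frac\Lambda r .
$$

We show that $y\in M_r$. Let $T$ have order $r$, and let $y'$ arise from $y$ by applying $\sigma_T$ on the graded sets only. Since $\sigma_Ty=\sigma_Ty'$, it suffices by (1.2) to prove $y'\in P$.

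In a graded set, the indices with a common value of $j^T$ form a block of consecutive weights. There are at most $r$ blocks. Write their lengths as $v_1,\dots,v_r\ge0$, with sum at most $r^2$. The weight of $y'$ in this set is

$$
\frac{w}{\kappa r^3}\sum_{i=1}^rF(v_i)\le\frac{w}{\kappa r^3}\,rF(r)=\frac wr .
$$

So the graded part of $y'$ has weight $w'\le w$. By Proposition 2.1 it is the mean of a random selection $Z$ of weight $w'+D$, where $|D|\le\beta$ and $\mathbb ED=0$.

Given $Z$, put $J=\lceil m-rD\rceil$, which lies between $0$ and $2m$. Choose $J$ adjusting sets uniformly at random. Take the heavier variable in these and the lighter variable in the other adjusting sets. Together with $Z$ this is a feasible selection, because

$$
w'+D+2m\alpha+\frac Jr\le w+2m\alpha+\frac{m+1}r=1 .
$$

Each heavier variable is taken with probability $\mathbb EJ/(2m)\ge\frac12$. Replacing it by its lighter partner with a suitable probability preserves feasibility and brings this value to exactly $\frac12$. The resulting random selection has mean $y'$. Hence $y'\in P$ and $y\in M_r$.

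Finally let

$$
x=\varepsilon y+(1-\varepsilon)e_n,\qquad\varepsilon=\frac{\alpha}{\alpha+2\Delta}=1-o(1).
$$

Then $x\in M_r$ by convexity and $ax=1$, so $x\in M_r\cap Q$. Variable $n$ fits together with no other variable. Raising its coefficient in the knapsack constraint to 1 therefore gives a valid inequality $cz\le1$, and $cx=1+\varepsilon\Delta$. ∎

The following example completes the proof of (B).

**Example 2.3:** Fix $r$ and take $k=2^d$ sets, each with the weights $2^{-1},\dots,2^{-d}$. Define $y$ by $a_jy_j=1/(4rk)$. Its sum over each set is less than 1. For $T$ of order $r$, each block of indices with a common $j^T$ contributes at most $2/(4rk)$ to $a\sigma_Ty$. Hence $a\sigma_Ty\le\frac12$, and Proposition 2.1 with $\beta=\frac12$ gives $\sigma_Ty\in P_T$. Thus $y\in M_r$, and

$$
\operatorname{gap}(M_r)\ge ay=\frac{\log_2k}{4r}.
$$

We turn to unrestricted lifting. The next proposition and Proposition 1.6 together give (C$'$).

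**Proposition 2.4:** Let $r\ge1$ and $d=2r+2$. Take the three sets $\{z_0\}$, $\{z'_1,\dots,z'_{d-1}\}$ and $\{z''_1,\dots,z''_{d-1}\}$, with the knapsack constraint (before scaling)

$$
z_0+\sum_{j=1}^{d-1}j\,(z'_j+z''_j)\le d+\frac23 .\tag{2.1}
$$

Then $\operatorname{gap}(L_r\cap Q)\ge1+\frac1{4r+2}$.

**Proof:** Write a selection as $(e,i,j)$. Here $e=z_0$, and $i,j$ are the indices chosen in the other two sets, with $0$ standing for the empty choice. Consider the feasible selections

$$
A_i=(1,\,i,\,d-1-i)\quad(0\le i\le d-1),\qquad B_i=(0,\,i,\,d-i)\quad(1\le i\le d-1).
$$

Let $A$ and $B$ be the sums of the corresponding zero-one vectors. Each $z'_j$ and each $z''_j$ occurs exactly once in either sum, so $A-B$ is $d$ times the unit vector of $z_0$.

Put $x=(A+B)/(2d-2)$. It satisfies the special ordered set constraints. The left side of (2.1) at $x$ equals $d\,\frac{2d-1}{2d-2}$, which is at most $d+\frac23$ because $d\ge4$. So $x\in Q$. On $P$ the left side of (2.1) is at most $d$, and $\frac{2d-1}{2d-2}=1+\frac1{4r+2}$. It remains to prove $x\in L_r$.

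Let $\hat\pi z\le1$ be a facet-defining lifting of a seed $\pi$ on a set $T$ of order $r$. Then $\hat\pi\ge0$. We claim that the coefficient $\hat\pi_0$ of $z_0$ satisfies

$$
\hat\pi_0=0\qquad\text{or}\qquad\hat\pi_0\ge\frac1{r+1}.\tag{2.2}
$$

Form a bipartite multigraph. Its left nodes are the empty choice and the variables $z'_i$ in $T$. Its right nodes are the empty choice and the variables $z''_j$ in $T$. Every selection $(e,i,j)\in P_T$ with $\pi z=1$ gives an edge $ij$, carrying the equation

$$
e\hat\pi_0+\pi'_i+\pi''_j=1,
$$

where $\pi'_i,\pi''_j$ are the coefficients of $z'_i,z''_j$ and $\pi'_0=\pi''_0=0$.

Suppose a path joins the two empty choices. Each side has at most $r+1$ nodes, so the path has $2s+1$ edges with $s\le r$. The alternating sum of their equations reads $m\hat\pi_0=1$ for an integer $m\le s+1$. Hence $\hat\pi_0\ge1/(r+1)$.

Otherwise let $X$ be the component of the left empty choice. It does not contain the right empty choice, and each edge has both ends or neither end in $X$. So all selections of $P_T$ with $\pi z=1$ satisfy

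$$
\sum_{z'_i\in T\setminus X}z'_i+\sum_{z''_j\in T\cap X}z''_j=1 .
$$

These selections span $\mathbb R^T$, so this equation is $\pi z=1$ itself. Thus some variable other than $z_0$ has coefficient 1. That variable fits together with $z_0$, which forces $\hat\pi_0=0$. This proves (2.2).

Now $\hat\pi A\le d$, $\hat\pi B\le d-1$ and $\hat\pi A-\hat\pi B=d\hat\pi_0$. In the first case of (2.2), $\hat\pi(A+B)=2\hat\pi B\le2d-2$. In the second case $d\hat\pi_0\ge2$, and $\hat\pi(A+B)=2\hat\pi A-d\hat\pi_0\le2d-2$. In both cases $\hat\pi x\le1$. ∎

For $r=1$ this is a system in seven variables on which the linear program, strengthened by all facets lifted from ordinary knapsack problems, still has gap at least $7/6$.

When the number of sets is unbounded, our bounds on the worst case of $\operatorname{gap}(L_r)-1$ differ by a factor of order $\ln r$. We do not know whether unrestricted lifting removes the logarithm that monotone lifting cannot avoid.

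## REFERENCES

[1] Faenza, Y. and L. Sanità: "On the existence of compact ε-approximated formulations for knapsack in the original space", Operations Research Letters, 43 (2015), 339–342; arXiv:1503.04717.

[2] Goemans, M.X.: "Worst-case comparison of valid inequalities for the TSP", Mathematical Programming, 69 (1995), 335–349.

[3] Gu, Z., G.L. Nemhauser and M.W.P. Savelsbergh: "Lifted cover inequalities for 0-1 integer programs: computation", INFORMS Journal on Computing, 10 (1998), 427–437.

[4] Ibarra, O.H. and C.E. Kim: "Fast approximation algorithms for the knapsack and sum of subset problems", Journal of the ACM, 22 (1975), 463–468.

[5] Johnson, E.L. and M.W. Padberg: "A note on the knapsack problem with special ordered sets", INRIA Research Report 45, 1980; Operations Research Letters, 1 (1981), 18–22.

[6] Lawler, E.L.: "Fast approximation algorithms for knapsack problems", Mathematics of Operations Research, 4 (1979), 339–356.

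[7] Nemhauser, G.L. and P.H. Vance: "Lifted cover facets of the 0-1 knapsack polytope with GUB constraints", Operations Research Letters, 16 (1994), 255–263.

[8] Shim, S., S. Chopra and W. Cao: "The worst case analysis of strong knapsack facets", Mathematical Programming, 162 (2017), 465–493.

[9] Wolsey, L.A.: "Valid inequalities and superadditivity for 0-1 integer programs", Mathematics of Operations Research, 2 (1977), 66–77.

[10] Wolsey, L.A.: "Valid inequalities for 0-1 knapsacks and MIPs with generalised upper bound constraints", Discrete Applied Mathematics, 29 (1990), 251–261.
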